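\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\indy}[1]{\mathbb{I}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\te}{\tilde{\mathbf{e}}}
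\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bxi}{\bm{\xi}}

\title{A Short Convergence Proof for Two-Layer Neural Networks\\ under Gaussian Input Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{kolomvaki2026} that gradient descent on a wide two-layer ReLU network, run on inputs multiplied by fresh Gaussian masks, reduces the clean loss at a linear rate down to a floor set by the noise. The original argument evaluates the expected masked loss and gradient through truncated bivariate Gaussian moments. Ours evaluates neither. It treats the masks as a fixed disturbance, proves contraction along every path with small total disturbance, and controls the other paths by the homogeneity of ReLU. The rate is unchanged, while the required width and the error floor are smaller.
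\end{abstract}

\section{Introduction}
Multiplying the inputs of a neural network by random factors is a model of Gaussian dropout \citep{srivastava2014} and of data read through a noisy channel. These factors act before the nonlinearity. They therefore change which neurons are active, and the resulting stochastic gradient is biased.

\citet{kolomvaki2026} analyze this scheme for a two-layer ReLU network and masks of law $\mathcal N(\bm 1,\kappa^2\bI)$. Their main result, Theorem~5.6, states that the expected clean loss converges linearly to an error region that vanishes with $\kappa$. Their proof, the only one we know, expands the expected masked loss, expands the expected masked gradient, and inserts both into a convergence theorem for biased gradients. The expansions rest on about twenty auxiliary lemmas, most of them on truncated or conditioned Gaussians. This suggests a question:
\begin{center}
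\textit{Can convergence be proved without computing the effect of the mask on the activation?}
\end{center}
It can. We fix the masks and compare each step with the tangent kernel at initialization. The expectation is taken last, when only squared norms remain.

\textbf{Our Contributions.}
\begin{itemize}[leftmargin=*]
\item \textit{A Pathwise Bound on the Loss.} Any sequence of input perturbations of small total size preserves linear convergence, up to an error proportional to that size (Theorem~\ref{thm:path}). The proof is deterministic.
\item \textit{A Global Bound on the Weights.} From any starting point, one masked step barely increases the expected squared norm of the weights (Theorem~\ref{thm:moment}). This covers the masks that are not small.
\item \textit{The Convergence Guarantee.} The two bounds give Theorem~\ref{thm:main}. It implies the original theorem with the same rate and probability, at every initialization scale (Corollary~\ref{cor:source}).
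\end{itemize}
Full proofs are in Appendices~\ref{app:four} and~\ref{app:five}. They use only the textbook facts listed in Appendix~\ref{app:aux}.

\section{Related Work}
\textbf{Training with Random Masks.} \citet{mianjy2020} and \citet{liao2022} prove convergence when hidden neurons are masked after the activation. The input-masking theorem is due to \citet{kolomvaki2026}. We keep their setting and notation, and use none of their lemmas.

\textbf{Neural Tangent Kernel (NTK).} The kernel was introduced by \citet{jacot2018}. Counting the neurons close to their threshold, and showing by induction that the weights stay near initialization, is the method of \citet{du2019}. \citet{song2019} and \citet{oymak2020} sharpened it with scalar and matrix concentration. Writing a step exactly through secant slopes is the averaged-Jacobian device of \citet{oymak2020}.

\textbf{Stability and Homogeneity.} Bounding a trajectory by a decaying term plus the size of a disturbance is the viewpoint of input-to-state stability; see \citet{sontag2022} for gradient flows. Expanding a squared parameter norm with the help of ReLU homogeneity is also a known idea \citep{ji2020,jentzen2021}. What we add is the combination of these tools for input masks, and the estimate that handles their unbounded tails.

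\section{Problem Setup}
Let $\sigma(z)=\max\{z,0\}$, and let $\W\in\R^{m\times d}$ have rows $\w_r$. For data $\{(\x_i,y_i)\}_{i=1}^n$, the network and its clean loss are
\[
f(\W,\x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(\w_r^\top\x),\qquad
\calL(\W)=\frac12\sum_{i=1}^n\big(f(\W,\x_i)-y_i\big)^2 .
\]
The initialization consists of independent $\w_{0,r}\sim\mathcal N(\bm0,\tau^2\bI)$ and $a_r\sim\mathrm{Unif}\{\pm1\}$. The signs are not trained. Step $t$ draws fresh independent masks $\bC_t=\{\mathbf c_{t,i}\}_{i=1}^n$ from $\mathcal N(\bm1,\kappa^2\bI)$, where $\kappa>0$. It sets $\tx_{t,i}=\x_i\odot\mathbf c_{t,i}$ and takes a gradient step on the masked data:
\begin{equation}\label{eq:gd}
\w_{t+1,r}=\w_{t,r}-\frac{\eta a_r}{\sqrt m}\sum_{i=1}^n\tilde e_{t,i}\,\indy{\w_{t,r}^\top\tx_{t,i}\ge0}\,\tx_{t,i},
\qquad \tilde e_{t,i}=f(\W_t,\tx_{t,i})-y_i .
\end{equation}
We write $\te_t$ for this masked residual and $\e_t$ for the clean one, so that $\calL(\W_t)=\frac12\norm{\e_t}^2$. The norm $\norm\cdot$ is Euclidean for vectors and Frobenius for matrices. Since $\sigma$ is $1$-Lipschitz,
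\begin{equation}\label{eq:lip}
|f(\W,\x)-f(\W,\x')|\le\norm{\W(\x-\x')},\qquad |f(\W,\x)|\le\norm{\W}\norm{\x}.
\end{equation}

\begin{assumption}\label{as:data}
The data satisfy $\norm{\x_i}\le1$ and $|y_i|\le B_y$. The matrix $\bH^\infty$ with entries
$\x_i^\top\x_j\Pr_{\w\sim\mathcal N(\bm0,\bI)}(\w^\top\x_i\ge0,\ \w^\top\x_j\ge0)$
has least eigenvalue $\lambda_0>0$.
\end{assumption}
Positivity holds when no two inputs are parallel \citep[Theorem~3.1]{du2019}, as \citet{kolomvaki2026} assume. The diagonal entries give $\lambda_0\le\norm{\x_i}^2/2\le1/2$.

\begin{assumption}\label{as:width}
For a horizon $K\ge1$ and a failure probability $\delta\in(0,1)$,
\[
m\ge500\Big(\frac n{\lambda_0}+K^2\Big)\Big(\log\frac{2n}\delta+\frac{B_y^2}{\tau^2}\Big),\qquad 0<\eta\le\frac{\lambda_0}{2000\,n^2}.
\]
\end{assumption}

\section{Bounds on the Loss and Weights under the Input Mask}\label{sec:bounds}
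Assumptions~\ref{as:data} and~\ref{as:width} hold throughout this section. Dividing the weights and labels by $\tau$ preserves \eqref{eq:gd} and divides $\calL$ by $\tau^2$. We therefore take $\tau=1$, with labels bounded by $B=B_y/\tau$. Put $\varepsilon=\lambda_0/(108n)$ and $q=1-\eta\lambda_0/2$. Then
\begin{equation}\label{eq:const}
\eta n\le\min\Big\{\frac\varepsilon{18},\frac1{4000}\Big\},\qquad 1-q=54\,\eta n\varepsilon,\qquad B^2\le\frac m{4K^2}.
\end{equation}

\begin{definition}\label{def:main}
Let $\bD_{t,i}=\tx_{t,i}-\x_i$. We measure the noise on one sample, in one step, and in total by
\[
b_{t,i}=\norm{\bD_{t,i}}^2+\frac1m\norm{\W_0\bD_{t,i}}^2,\qquad
\mu_t=\Big(\frac1n\sum_{i=1}^n b_{t,i}^2\Big)^{1/2},\qquad
S_k=\frac1\varepsilon\sum_{t<k}\mu_t .
\]
Let $\chi_{ri}=\indy{\w_{0,r}^\top\x_i\ge0}$, $H_{ij}=\frac1m\x_i^\top\x_j\sum_r\chi_{ri}\chi_{rj}$ and $N_i=\{r:|\w_{0,r}^\top\x_i|\le2\varepsilon\}$. The initialization is \emph{regular} if, for all $i$:
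\begin{enumerate}[label=(R\arabic*),nosep]
\item $\frac34\lambda_0\bI\preceq\bH\preceq n\bI$;
\item $\norm{\x_i}\,|N_i|\le4\varepsilon m$;
\item $\norm{\e_0}^2\le mn/K^2$;
\item $\norm{\W_0}^2\le4md$ and $\norm{\W_0\,\mathrm{Diag}(\x_i)}^2\le4m$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:init}
The initialization is regular with probability at least $1-\delta$.
\end{lemma}

\textbf{Loss along a Fixed Sequence of Masks.} The first bound makes no use of the law of the masks.

\begin{theorem}\label{thm:path}
Fix a regular initialization and $k\le K$. For every sequence of masks with $S_k\le1/K$,
\[
\calL(\W_k)\le q^k\calL(\W_0)+3mnS_k .
\]
\end{theorem}

\textit{Proof sketch.} A step has the exact form $\e_{t+1}=\e_t-\eta\bM\te_t$. A neuron contributes almost the same amount to $M_{ij}$ and $H_{ij}$, unless it lies in $N_i\cup N_j$ or the mask shifts its pre-activation by more than $\varepsilon$. Such neurons are few, so the step contracts as $\bI-\eta\bH$ does, up to an error proportional to $\mu_t$. Summing the steps keeps the weights near initialization. Appendix~\ref{app:path} gives the proof.

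\textbf{Growth of the Weights.} For large masks we need only a crude bound, but it must hold far from initialization. Let $\beta_i=1-\norm{\x_i}_4^4/\norm{\x_i}_2^4\in[0,1)$. This is the fraction of the variance of $\bD_{t,i}$ that is orthogonal to $\x_i$.

\begin{assumption}\label{as:noise}
$\kappa\le1$, and $K\kappa^2\beta_i\le1$ for all $i$.
\end{assumption}
This holds for every dataset when $\kappa\le K^{-1/2}$. Lemma~\ref{lem:phi} will derive it from the hypotheses of the original theorem.

\begin{theorem}\label{thm:moment}
Let $V_t=\norm{\W_t}^2+m$. Under Assumption~\ref{as:noise}, for every value of $\W_t$,
\[
\E_{\bC_t}[V_{t+1}]\le(1+1/K)\,V_t .
\]
\end{theorem}

\textit{Proof sketch.} By homogeneity in $\W$, the first-order change of $\norm{\W_t}^2$ is at most $\eta\sum_i(y_i^2-f(\W_t,\tx_{t,i})^2)$. By homogeneity in $\x$, the negative term absorbs the second-order effect of the noise parallel to $\x_i$. The orthogonal noise has variance at most $1/K$. Appendix~\ref{app:moment} gives the proof.

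\section{Convergence Guarantee under the Gaussian Mask}\label{sec:conv}
We now return to an arbitrary scale $\tau>0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data}, \ref{as:width} and~\ref{as:noise} hold. With probability at least $1-\delta$ over the initialization, for all $k\le K$,
\begin{equation}\label{eq:main}
\E_{\bC_0,\dots,\bC_{k-1}}[\calL(\W_k)]\le\Big(1-\frac{\eta\lambda_0}2\Big)^k\calL(\W_0)+C\,\frac{nK^2}{\lambda_0}\,\kappa^2\tau^2mnd ,
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

\textit{Proof sketch.} Take $\tau=1$. Theorem~\ref{thm:path} and the trivial bound $\calL(\W_k)\le nV_k$ give $\calL(\W_k)\le q^k\calL(\W_0)+3nKS_kV_k$ for all masks. Theorem~\ref{thm:moment} bounds the expectation of the last term. Appendix~\ref{app:main} gives the proof.

\begin{remark}
The expectation in \eqref{eq:main} runs over all masks. It is not conditioned on the weights staying near initialization.
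\end{remark}

\textbf{Recovering the Original Theorem.} Let $\bX$ be the data matrix, $\phi(z)=\exp(-z^2)$ and $\psi(z)=|z|\phi(z)$. Let $\phi_{\max}(\W)$ and $\psi_{\max}(\W)$ be the maxima of $\phi$ and $\psi$ over the numbers $\w_r^\top\x_i/(2\kappa\norm{\w_r\odot\x_i})$. The original theorem is stated through their maxima $\hat\phi_{\max}$ and $\hat\psi_{\max}$ along the trajectory $\W_0,\dots,\W_K$.

\begin{lemma}\label{lem:phi}
If Assumption~\ref{as:noise} fails, then $\Pr\big(\phi_{\max}(\W_0)\le\exp(-1)\big)\le\exp\big(-m/(40K^2)\big)$.
\end{lemma}

\begin{corollary}[Theorem~5.6 of \citealp{kolomvaki2026}]\label{cor:source}
Let Assumption~\ref{as:data} hold with $n\ge2$ and $B_y=O(1)$. Let $\tau>0$, $\delta\in(0,1)$, $m=\Omega\big(\frac{n^4K^2}{\lambda_0^4\delta^2\tau^2}\big)$ and $\eta=O\big(\frac{\lambda_0}{n^2}\big)$. With probability at least $1-2\delta-n^2\exp\big(-\frac{n^3}{\delta^2\tau^2\lambda_0^3}\big)$, the conditions
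\begin{equation}\label{eq:cond}
\kappa=O\Big(\frac{\sqrt{\delta\lambda_0}}{\tau^2K^2(m^{1/4}\sqrt d+nd)(\hat\phi_{\max}+\hat\psi_{\max})}\Big),\qquad
\sigma_{\max}(\bX)\,\hat\phi_{\max}=O\Big(\frac{\lambda_0}{\sqrt n}\Big)
\end{equation}
imply, for all $k\le K$,
\begin{align*}
\E_{\bC_0,\dots,\bC_{k-1}}[\calL(\W_k)]\le{}&\Big(1-\frac{\eta\lambda_0}2\Big)^k\calL(\W_0)+O\big(\kappa^2\tau^2m^2nd\big)\\
&+O\big(\kappa\tau^2mn^2d^2(\hat\phi_{\max}^2+\hat\psi_{\max}^2)\big)+O\big(\kappa\tau mn\sqrt d\,\hat\phi_{\max}^2\big).
\end{align*}
Moreover, the first condition in \eqref{eq:cond} and the last two error terms can be deleted.
\end{corollary}

\begin{remark}
As in the original proof, the constants in the hypotheses are suitably large or small; Appendix~\ref{app:source} gives values. The original statement lists the iterates from $k=1$, but its proof uses \eqref{eq:cond} at $\W_0$ for the first step. For a bound that holds almost surely over the masks, this makes no difference. Indeed, the masks have full support, $\W_1\to\W_0$ as they tend to $\bm0$, and $\phi_{\max}$ is almost surely continuous at $\W_0$. Finally, for a single sample ($n=1$), Theorem~\ref{thm:main} holds as stated, and our derivation of the corollary applies when $\delta\tau\le2$.
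\end{remark}

\section{Conclusion}
Linear convergence under Gaussian input masks follows from a deterministic perturbation bound and a second-moment bound on the weights. The bias of the masked gradient never has to be computed, and the conditions along the trajectory reduce to one that can be checked before training.

\textbf{Limitations and Future Work.} The argument bypasses, and so does not recover, the expansions of the expected loss and gradient and the general biased-gradient theorem of \citet{kolomvaki2026}. As in their result, the width grows with the horizon $K$. The factor $md$ in \eqref{eq:main} comes from \eqref{eq:lip}, which ignores cancellation among the signs $a_r$. We leave open whether it can be removed.

\appendix

\section{Proofs in Section~\ref{sec:bounds}}\label{app:four}
Recall that $\tau=1$ here. We often use $\sum_ib_{t,i}\le n\mu_t$ and $\norm{\tx_{t,i}}^2\le2+2b_{t,i}$. The facts (F1)--(F6) are stated in Appendix~\ref{app:aux}.

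\subsection{Proof of Lemma~\ref{lem:init}}
\begin{proof}
We bound the probability that each property fails.
\begin{enumerate}[label=(R\arabic*),nosep]
\item $\bH$ is a sum of $m$ independent Gram matrices of trace at most $n/m$, and $\E\bH=\bH^\infty$. The upper bound always holds. By (F1), the lower bound fails with probability at most $n\exp(-m\lambda_0/(32n))$.
\item $|N_i|$ is binomial with mean at most $2\varepsilon m/\norm{\x_i}$. So (F2) gives $n\exp(-2\varepsilon m/3)$.
\item We have $\E\exp(\theta a_r\sigma(\w_{0,r}^\top\x_i))\le\E\cosh(\theta\w_{0,r}^\top\x_i)\le\exp(\theta^2/2)$. By independence and (F2), all $|f(\W_0,\x_i)|$ are at most $\sqrt m/(2K)$, except with probability $2n\exp(-m/(8K^2))$. The labels obey the same bound by \eqref{eq:const}.
\item The norms are $1$-Lipschitz in $\W_0$, with means at most $\sqrt{md}$ and $\sqrt m$. So (F3) gives $(n+1)\exp(-m/2)$.
\end{enumerate}
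Each exponent has magnitude at least $m/(162(n/\lambda_0+K^2))\ge3\log(2n/\delta)$. The total is at most $6n(\delta/2n)^3\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}\label{app:path}
\begin{proof}
The hypothesis gives $\mu_t\le1$ for $t<k$. Let $\bz_t=\te_t-\e_t$. Call $\W_t$ \emph{near} if $\norm{\w_{t,r}-\w_{0,r}}\le\varepsilon$ for all $r$. In that case $\norm{\W_t-\W_0}^2\le m$, so the triangle inequality and \eqref{eq:lip} give
\begin{equation}\label{eq:zeta}
\norm{\W_t\bD_{t,j}}^2\le2mb_{t,j},\qquad \norm{\bz_t}^2\le2mn\mu_t .
\end{equation}

\emph{(i) One step.} Let $t<k$, and suppose that $\W_t$ and $\W_{t+1}$ are near. We claim that
\begin{equation}\label{eq:step}
\norm{\e_{t+1}}^2\le q\Big(1+\frac{\mu_t}\varepsilon\Big)\norm{\e_t}^2+(1-q)\,mn\,\frac{\mu_t}\varepsilon .
\end{equation}
Write $\sigma(\w_{t+1,r}^\top\x_i)-\sigma(\w_{t,r}^\top\x_i)=\alpha_{ri}(\w_{t+1,r}-\w_{t,r})^\top\x_i$ with $\alpha_{ri}\in[0,1]$. For $r\notin N_i$ both pre-activations keep their initial sign, so we take $\alpha_{ri}=\chi_{ri}$. With $\gamma_{rj}=\indy{\w_{t,r}^\top\tx_{t,j}\ge0}$, the update \eqref{eq:gd} gives
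\[
\e_{t+1}=\e_t-\eta\bM\te_t,\qquad M_{ij}=\x_i^\top\tx_{t,j}\cdot\frac1m\sum_r\alpha_{ri}\gamma_{rj}.
\]
We have $\gamma_{rj}=\chi_{rj}$ unless $r\in N_j$ or $|\w_{t,r}^\top\bD_{t,j}|>\varepsilon$. By \eqref{eq:zeta}, the latter holds for at most $2mb_{t,j}/\varepsilon^2$ neurons. Replacing $\tx_{t,j}$ by $\x_j$ in the inner product changes $M_{ij}$ by at most $\sqrt{b_{t,j}}$. Hence, by (R2),
\[
|M_{ij}-H_{ij}|\le\sqrt{b_{t,j}}+\min\{1,\ 8\varepsilon+2b_{t,j}/\varepsilon^2\}.
\]
Since $\mu_t\le1$ and $\sqrt b\le\varepsilon+b/\varepsilon^2$, it follows that
\[
\rho:=\eta\norm{\bM-\bH}\le\eta n\min\{2,\ 9\varepsilon+3\mu_t/\varepsilon^2\}.
\]
Now $\e_{t+1}=\p-\eta(\bM-\bH)\te_t$, where $\p=(\bI-\eta\bH)\e_t-\eta\bH\bz_t$. Along each eigenvector of $\bH$, the coordinate of $\p$ is a convex combination of those of $\e_t$ and $-\bz_t$. Convexity of the square and (R1) give
\[
\norm\p^2\le\big(1-\tfrac34\eta\lambda_0\big)\norm{\e_t}^2+\eta n\norm{\bz_t}^2\le Q:=\norm{\e_t}^2+\norm{\bz_t}^2 .
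\]
As $\norm{\te_t}^2\le2Q$ and $\rho\le1/2000$,
\[
\norm{\e_{t+1}}^2\le\big(\norm\p+\rho\sqrt{2Q}\big)^2\le\norm\p^2+3\rho Q
\le\big(1-\tfrac34\eta\lambda_0+3\rho\big)\norm{\e_t}^2+7\eta n\norm{\bz_t}^2 .
\]
By \eqref{eq:const} and \eqref{eq:zeta}, $3\rho\le\frac14\eta\lambda_0+\mu_t/(2\varepsilon)$ and $7\eta n\norm{\bz_t}^2\le(1-q)mn\mu_t/\varepsilon$. Since $q\ge1/2$, this proves \eqref{eq:step}.

\emph{(ii) Induction.} Suppose that $\W_0,\dots,\W_j$ are near, where $j\le k$. Unroll \eqref{eq:step} and use $\prod_{t<k}(1+\mu_t/\varepsilon)\le\exp(S_k)\le1+2S_k\le3$. For every $l\le j$,
\begin{equation}\label{eq:unroll}
\norm{\e_l}^2\le(1+2S_k)\Big(q^l\norm{\e_0}^2+mn(1-q)\sum_{t<l}q^{l-1-t}\frac{\mu_t}\varepsilon\Big).
\end{equation}
Let $j<k$. Summing the geometric series and using (R3), we get $\sum_{l\le j}\norm{\e_l}^2\le3(K\norm{\e_0}^2+mnS_k)\le6mn/K$. Also $\sum_{l\le j}\norm{\bz_l}^2\le2mn/K$ by \eqref{eq:zeta}. Thus $\sum_{l\le j}\norm{\te_l}^2\le16mn/K$. Since $\sum_i\norm{\tx_{l,i}}^2\le4n$, the update \eqref{eq:gd} and Cauchy--Schwarz give
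\[
\norm{\w_{j+1,r}-\w_{0,r}}\le2\eta\sqrt{\frac nm}\sum_{l\le j}\norm{\te_l}\le2\eta\sqrt{\frac nm}\sqrt{16mn}=8\eta n\le\varepsilon .
\]
So $\W_{j+1}$ is near, and by induction \eqref{eq:unroll} holds for $l=k$. As $\norm{\e_0}^2\le mn$, it yields $\norm{\e_k}^2\le q^k\norm{\e_0}^2+5mnS_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}\label{app:moment}
\begin{proof}
Write $\W=\W_t$, $\tx_i=\tx_{t,i}$ and $u_i=f(\W,\tx_i)$. The gradient of $f(\cdot,\tx_i)$ used in \eqref{eq:gd} has norm at most $\norm{\tx_i}$, and its inner product with $\W$ is $u_i$. Since $-2(u_i-y_i)u_i\le y_i^2-u_i^2$, expanding the square gives
\begin{equation}\label{eq:norm}
\norm{\W_{t+1}}^2\le\norm\W^2+\eta\sum_{i=1}^n\Big(y_i^2-u_i^2+2\eta n\,(u_i^2+y_i^2)\norm{\tx_i}^2\Big).
\end{equation}
Fix $i$ and drop it from the notation. Decompose $\tx=s\x+\bxi$ with $\bxi\perp\x$. Then $s$ is Gaussian with mean $1$ and variance $\kappa^2(1-\beta)\le1$. Also $\E\norm\bxi^2=\kappa^2\beta\norm\x^2\le1/K$ and $\E\norm{\tx}^2\le2$. Let $v=f(\W,s\x)$. By \eqref{eq:lip}, $|u-v|\le\norm\W\norm\bxi$ and $|u|\le\norm\W\norm{\tx}$. As $\norm{s\x}\le\norm{\tx}$,
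\[
|u|\norm{\tx}\le|u|\norm{s\x}+|u|\norm\bxi\le|sv|+2\norm\W\norm\bxi\norm{\tx}.
\]
On each half-line, $v^2$ is a constant multiple of $s^2$, so $\frac{d}{ds}(sv^2)=3v^2$. Using $s^2\le1+2(s-1)s$ and (F5),
\[
\E[s^2v^2]\le\E v^2+2\,\E[(s-1)sv^2]\le7\,\E v^2\le14\,\E u^2+14\norm\W^2/K .
\]
Cauchy--Schwarz and (F4) give $\E[\norm\bxi^2\norm{\tx}^2]\le6/K$. Therefore
\[
\E\big[u^2\norm{\tx}^2\big]\le2\,\E[s^2v^2]+48\norm\W^2/K\le28\,\E u^2+76\norm\W^2/K .
\]
Insert this into \eqref{eq:norm}. The coefficient of $\E u_i^2$ is $\eta(56\eta n-1)\le0$, so \eqref{eq:const} gives
\[
\E\norm{\W_{t+1}}^2\le\Big(1+\frac{152\eta^2n^2}K\Big)\norm\W^2+\eta n(1+4\eta n)B^2\le\Big(1+\frac1K\Big)\norm\W^2+\frac mK .
\]
Adding $m$ to both sides completes the proof.
\end{proof}

\section{Proofs in Section~\ref{sec:conv}}\label{app:five}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
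Rescale to $\tau=1$ and fix a regular initialization (Lemma~\ref{lem:init}). For every sequence of masks,
\begin{equation}\label{eq:all}
\calL(\W_k)\le q^k\calL(\W_0)+3nKS_kV_k .
\end{equation}
If $KS_k\le1$, this follows from Theorem~\ref{thm:path} and $V_k\ge m$. Otherwise it follows from $\calL(\W_k)\le n(\norm{\W_k}^2+B^2)\le nV_k$.

It remains to bound $\E[\mu_tV_k]$ for $t<k$. Each $b_{t,i}$ is the squared norm of a Gaussian vector, and $\E b_{t,i}\le5\kappa^2$ by (R4). The power mean inequality and (F4) give
\[
\E\mu_t^3\le\frac1n\sum_i\E b_{t,i}^3\le15(5\kappa^2)^3\le(13\kappa^2)^3 .
\]
Next, $|\tilde e_{t,i}|\le\norm{\W_t}\norm{\tx_{t,i}}+B\le\sqrt{V_t(1+\norm{\tx_{t,i}}^2)}$. Hence
\[
\norm{\W_{t+1}-\W_t}\le\eta\sqrt{V_t}\sum_i\big(1+\norm{\tx_{t,i}}^2\big)\le\eta n(3+2\mu_t)\sqrt{V_t},
\]
and so $V_{t+1}\le(2+\mu_t)^2V_t$. Use this bound for step $t$ and Theorem~\ref{thm:moment} for all other steps. Since $\mu_t$ depends only on $\bC_t$, it is independent of $V_t$, and
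\[
\E[\mu_tV_k]\le(1+1/K)^{k-1}\,\E\big[\mu_t(2+\mu_t)^2\big]\,V_0\le3\cdot13\kappa^2\cdot15^2\cdot5md .
\]
The last step uses H\"older's inequality, $\kappa\le1$ and (R4). Thus $\E[S_kV_k]=O(K\kappa^2md/\varepsilon)$. Take expectations in \eqref{eq:all} and multiply by $\tau^2$ to undo the rescaling.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:phi}}
\begin{proof}
Let $\x=\x_i/\norm{\x_i}$ and $\beta=\beta_i$, for an index $i$ at which the assumption fails. Let $\w\sim\mathcal N(\bm0,\bI)$ and $p=\Pr(|\w^\top\x|<2\kappa\norm{\w\odot\x})$. If $\phi_{\max}(\W_0)\le\exp(-1)$, then none of the $m$ independent rows of $\W_0$ satisfies this inequality. So it suffices to show $p\ge1/(40K^2)$.

Let $\g$ be an independent vector of uniform signs, and let $\h=\x\odot\g$. Then $\norm\h=1$ and $\E_{\g}(\w^\top\h)^2=\norm{\w\odot\x}^2$. If $\kappa>1$, Chebyshev's inequality gives $p\ge3/4$, because $\w\odot\g$ has the law of $\w$.

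Otherwise $\kappa\le1$ and $\kappa^2\beta>1/K$. Put $\theta=\kappa^2\beta/\pi<1$. The component $\h_\perp$ of $\h$ orthogonal to $\x$ satisfies $\E\norm{\h_\perp}^2=\beta$. The angle between $\x$ and $\x+\theta\h$ has sine at least $\theta\norm{\h_\perp}/2\ge\theta\norm{\h_\perp}^2/2$. By (F6), the hyperplane $\w^\perp$ separates these two vectors with probability at least $\theta\beta/(2\pi)$. Separation requires $\theta|\w^\top\h|\ge|\w^\top\x|$. By Chebyshev's inequality in $\g$, this has probability at most $p+\theta^2/(4\kappa^2)$. Hence
\[
p\ge\frac{\theta\beta}{2\pi}-\frac{\theta^2}{4\kappa^2}=\frac{\kappa^2\beta^2}{4\pi^2}\ge\frac1{40K^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:source}}\label{app:source}
\begin{proof}
Let $A=n^3/(\delta^2\tau^2\lambda_0^3)$. With explicit constants, the hypotheses we use are
\[
m\ge1000\,(2+B_y^2)\,A\,\frac{nK^2}{\lambda_0},\qquad
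\eta\le\frac{\lambda_0}{2000\,n^2},\qquad
\sigma_{\max}(\bX)\,\hat\phi_{\max}\le\frac{\lambda_0}{2\sqrt n}.
\]
The claimed probability is negative unless $A>2\log n$, so we may assume $A\ge\max\{1,\log 2n\}$. Also $A\ge\tau^{-2}$ and $n/\lambda_0+K^2\le2nK^2/\lambda_0$. Therefore Assumption~\ref{as:width} holds with $\exp(-A)$ in place of $\delta$, and $nK^2/\lambda_0\le m$.

Assumption~\ref{as:noise} is deterministic. If it holds, Theorem~\ref{thm:main} gives the bound with the single error term $C\kappa^2\tau^2m^2nd$, except with probability $\exp(-A)$. Suppose it fails. Since $\sigma_{\max}(\bX)\ge\norm{\x_1}\ge2\lambda_0$, the third hypothesis forces $\phi_{\max}(\W_0)\le1/4<\exp(-1)$. By Lemma~\ref{lem:phi}, this has probability at most $\exp(-m/(40K^2))\le\exp(-A)$. In both cases the asserted implication fails with probability at most $\exp(-A)$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
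\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Matrix Chernoff bound} \citep{tropp2012}. Let $\mathbf Y$ be a sum of independent positive semidefinite $n\times n$ matrices of spectral norm at most $R$, and let $\lambda=\lambda_{\min}(\E\mathbf Y)$. Then $\Pr(\lambda_{\min}(\mathbf Y)\le\frac34\lambda)\le n\exp(-\lambda/(32R))$.
\item \emph{Scalar Chernoff bounds} \citep[Chapter~2]{blm2013}. If $Z$ is binomial with mean at most $z$, then $\Pr(Z\ge2z)\le\exp(-z/3)$. If instead $\E\exp(\theta Z)\le\exp(\theta^2/2)$ for all real $\theta$, then $\Pr(|Z|\ge z)\le2\exp(-z^2/2)$ for $z\ge0$.
\item \emph{Gaussian concentration} \citep[Theorem~5.6]{blm2013}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $z\ge0$ with probability at most $\exp(-z^2/2)$.
\item \emph{Gaussian moments.} A Gaussian vector $\z$ with any mean satisfies $\E\norm\z^4\le3(\E\norm\z^2)^2$ and $\E\norm\z^6\le15(\E\norm\z^2)^3$. In one dimension this follows by expanding the moments. The general case follows from Minkowski's inequality applied to $\sum_jz_j^2$.
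\item \emph{Stein's identity} (integration by parts). If $s$ is a real Gaussian variable and $F$ is a $C^1$ function whose derivative has polynomial growth, then $\E[(s-\E s)F(s)]=\mathrm{Var}(s)\,\E F'(s)$.
\item \emph{Random hyperplanes} \citep{gw1995}. If $\w$ is standard Gaussian and two nonzero vectors $\x,\x'$ form an angle $\vartheta$, then $\w^\top\x$ and $\w^\top\x'$ have opposite signs with probability $\vartheta/\pi$.
\end{enumerate}

\end{document}
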